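# A SHORT PROOF OF THE ROBUST CAPACITY LAW FOR MULTI-HEAD ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) proved that an attention layer with $H\ge2$ heads has robust alternating capacity $\Theta(H\delta^{-1}\log(1/\delta))$ when head gains vary independently in $[1-\delta,1+\delta]$. We give a short, self-contained proof for every output norm that improves both explicit bounds. The upper bound follows by attenuating heads and applying the triangle inequality, with no duality or parameter optimization. The lower bound builds one pair of heads by induction and translates it, with no sentinel tokens. A separate convexity argument determines the leading constant for every even head count.

## 1 INTRODUCTION

*The head-count limit on gain-stable decisions follows from the triangle inequality, and translates of one pair of heads attain its order.* The limit is the main theorem of Anonymous (2026, Theorem 3). Throughout, put

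$$D=\log\frac1\delta,\qquad \kappa=\log\frac{1+\delta}{1-\delta}\ge2\delta,\qquad Q_\delta=\frac1\kappa\log\frac{1-\delta}{\delta}.$$

For $H\ge2$ and $0<\delta\le1/8$, that theorem bounds the capacity defined in Section 2 by

$$2\lfloor H/2\rfloor(\lceil Q_\delta\rceil-1)\le\mathcal C(H,\delta)\le2H+\frac H\delta\inf_{r>0}(1+r)\log\Big(1+\frac1{\delta r}\Big).\tag{1}$$

We prove (1) with the $-1$ removed and with the infimum, which grows as $D+\log D+O(1)$, replaced by $1+D$.

For the upper bound, the original proof separates convex sets at each transition. It then converts the resulting weighted inequality into a change of a parametrized potential. We work with the amplitudes directly. Gains remove any small discrepancy above the threshold scale, and the triangle inequality controls the discrepancy below it. The first cost is logarithmic and the second is linear, and their sum is the potential we need.

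For the lower bound, the original proof interpolates at many scales simultaneously and confines each pair of heads with extra tokens. We add one hyperbolic cosine at a time to the softmax denominators. The resulting heads already vanish at infinity, so distant translates barely interact.

We treat unrestricted scores only. The density and bounded-score theorems of Anonymous (2026) are separate results.

## 2 Source Responses and Gain-Stable Labels

We use the model of Anonymous (2026). In a causal scaled-dot-product attention layer, the final query depends affinely on a real parameter $z$, so head $h$ gives token $j$ an affine score $\ell_{hj}(z)$. Changing the value payload of a source token $j_0$, with the scores fixed, changes a linear readout through the map

$$\sum_{h=1}^H w_h(z)B_h,\qquad \frac1{w_h(z)}=\sum_j e^{\ell_{hj}(z)-\ell_{hj_0}(z)}.$$

The $B_h$ are fixed linear maps. The payload and output spaces carry arbitrary norms, and $\|\cdot\|$ denotes the operator norm.

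**Definition 1** (Robust alternating capacity)**.** *Fix $\varepsilon>0$. Call $z$* active *if $\|\sum_h t_hw_h(z)B_h\|>\varepsilon$ for all gains $t\in[1-\delta,1+\delta]^H$, and* inactive *if this norm is at most $\varepsilon$ for all such gains. The capacity $\mathcal C(H,\delta)$ is the supremum of the integers $K$ for which some finite $H$-head layer and some threshold admit witnesses $z_0<\dots<z_K$ whose labels alternate.*

An affine change of $z$ moves any finite witness set into a prescribed interval, so we let $z$ range over $\mathbb R$. Since $1/w_h$ is convex, the sequence $w_h(z_0),\dots,w_h(z_K)$ is *unimodal*: it is nondecreasing up to a maximizing index and nonincreasing afterwards.

## 3 Sharp Capacity by Attenuation and Translation

**Theorem 2** (Robust capacity law)**.** *For $H\ge2$ and $0<\delta\le1/8$,*

$$2\lfloor H/2\rfloor\lceil Q_\delta\rceil\le\mathcal C(H,\delta)\le2H+\frac H\delta(1+D).\tag{2}$$

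*The right inequality is valid in every output norm. The left is realized by standard attention with scalar output and $2\lceil Q_\delta\rceil-1$ tokens. In particular, (1) holds and $\mathcal C(H,\delta)=\Theta(HD/\delta)$ with absolute constants. Moreover, $\mathcal C(1,\delta)\le2$.*

The proof occupies this section. Appendix A lists the projection matrices, and Appendix B checks the two numerical consequences of (2).

**Attenuation compares opposite labels.** Ignore heads with $B_h=0$, and set

$$\lambda=e^{-\kappa},\qquad a_h(z)=\frac{1+\delta}{\varepsilon}\|B_h\|w_h(z),\qquad N(x)=\Big\|\sum_h x_h\frac{B_h}{\|B_h\|}\Big\|.$$

Then $N$ is a seminorm with $N(e_h)=1$. Call a vector $a\ge0$ active if $N>1$ throughout the box $[\lambda a,a]=\prod_h[\lambda a_h,a_h]$, and inactive if $N\le1$ throughout it. The point $z$ and the vector $a(z)$ have the same label. With $\log^+x=\log\max(x,1)$, define

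$$\Phi(x)=\min(x,1)+\log^+x.$$

**Lemma 3** (Cost of a transition)**.** *Let $a$ be active and $b$ inactive. Then $b_h\le1/\delta$ for every $h$, and*

$$\underbrace{\max_h|\log^+a_h-\log^+b_h|}_{s(a,b)}+\underbrace{\sum_h|\min(a_h,1)-\min(b_h,1)|}_{d(a,b)}>\kappa.\tag{3}$$

*Consequently $\sum_h|\Phi(a_h)-\Phi(b_h)|>\kappa$.*

*Proof.* Both $b$ and $x=\lambda b+(1-\lambda)b_he_h$ lie in $[\lambda b,b]$. Hence $(1-\lambda)b_h=N(x-\lambda b)\le1+\lambda$, which says $b_h\le1/\delta$.

For (3), we may assume $s\le\kappa$. In each coordinate, if the larger of $a_h,b_h$ exceeds $1$, lower it until it reaches either the other value or $1$. The resulting vectors satisfy

$$a'\in[e^{-s}a,a],\qquad b'\in[e^{-s}b,b],\qquad \sum_h|a_h'-b_h'|=d.$$

Thus $e^{s-\kappa}a'\in[\lambda a,a]$ and $b'\in[\lambda b,b]$, so

$$1+\kappa-s\le e^{\kappa-s}<N(a')\le N(b')+d\le1+d.$$

The last assertion follows because both summands of $\Phi$ are nondecreasing. □

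**Each head rises and falls once.** Given $K+1$ alternating witnesses, choose for each head a *peak*, a witness at which $a_h$ is largest. At every other witness $a_h\le1/\delta$. To see this, compare with the peak if the peak is inactive, and otherwise with its inactive neighbor on the same side. So on each side of its peak, $\Phi(a_h)$ moves monotonically within $[0,1+D]$.

Discard the at most $2H$ transitions that touch a peak. Summing Lemma 3 over the others gives

$$(K-2H)\kappa\le\sum_{i\text{ retained}}\sum_h\big|\Phi(a_h(z_i))-\Phi(a_h(z_{i-1}))\big|\le2H(1+D).\tag{4}$$

Since $\kappa\ge2\delta$, this proves the upper bound. For one head, unimodality excludes an inactive witness between two active ones, so $K\le2$.

**Two heads follow any two decreasing sequences.** The lower bound needs one interpolation fact.

**Lemma 4** (One term per step)**.** *Let $x_0^\pm>\dots>x_n^\pm>0$ be two sequences, and let $\eta>0$. There are points $0=z_0<\dots<z_n$ and functions*

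$$P_\pm(z)=\gamma_0^\pm+\sum_{k=1}^n\gamma_k^\pm\cosh(M_kz),\qquad \gamma_k^\pm>0,\quad M_k>0,$$

*such that $|1/P_\pm(z_i)-x_i^\pm|<\eta$ for all $i$, with zero error at $i=n$.*

*Proof.* For $n=0$, take $P_\pm=1/x_0^\pm$. Given functions for $n-1$, we have $P_\pm(z_{n-1})=1/x_{n-1}^\pm<1/x_n^\pm$. By continuity, some $z_n>z_{n-1}$ satisfies $P_\pm(z_n)<1/x_n^\pm$ for both signs. Add to $P_\pm$ the term

$$\Big(\frac1{x_n^\pm}-P_\pm(z_n)\Big)\frac{\cosh(Mz)}{\cosh(Mz_n)}.$$

The error at $z_n$ becomes zero. At the earlier points the new term tends to zero as $M\to\infty$, so a large $M$ keeps their errors below $\eta$. □

**Decreasing amplitudes give alternating labels.** We use a strictly decreasing version of the amplitudes in Anonymous (2026, Section 4). Take $\varepsilon=2$ and $n=\lceil Q_\delta\rceil-1\ge1$. The inequality $n<Q_\delta$ says that

$$\Big(\frac{1+\alpha}{1-\alpha}\Big)^n<\frac{1-\alpha}{\alpha}$$

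at $\alpha=\delta$. Fix a slightly larger $\alpha$ for which this still holds. There is then room to choose

$$\frac1\alpha>T_0>\dots>T_n>\frac1{1-\alpha},\qquad (1-\alpha)T_{i-1}>(1+\alpha)T_i.\tag{5}$$

Put $\sigma_i=(-1)^{n-i}\alpha$ and

$$x_i^+=(1+\sigma_i)T_i+1,\qquad x_i^-=(1-\sigma_i)T_i-1.$$

By (5), both sequences are positive and strictly decreasing. For all admissible gains,

$$t_+x_i^+-t_-x_i^-\in2+2T_i\,[\sigma_i-\delta,\ \sigma_i+\delta].$$

If $\sigma_i=\alpha$, this interval lies in $(2,\infty)$. If $\sigma_i=-\alpha$, it lies in $(-2,2)$, because $(\alpha+\delta)T_i<2$.

Apply Lemma 4 with $\eta$ small enough to preserve these strict inclusions. Since $P_\pm$ are even, the two contributions $1/P_+$ and $-1/P_-$ give alternating labels with strict margins at

$$-z_n<\dots<-z_1<0<z_1<\dots<z_n,$$

and both ends are active.

**Translation supplies the head count.** For $j=1,\dots,J=\lfloor H/2\rfloor$, let the $j$th pair of heads contribute $\pm1/P_\pm(z-jS)$. If $H$ is odd, the last head has zero readout. Appendix A realizes these contributions exactly. Take as witnesses all points $jS\pm z_i$, together with the separators $(j+\frac12)S$ for $0\le j\le J$.

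The functions $1/P_\pm$ vanish at infinity. As $S\to\infty$, every contribution at a separator tends to zero, and so does every contribution at $jS\pm z_i$ from a pair other than $j$. For a large finite $S$, the separators are therefore inactive and all other witnesses keep their labels. Between consecutive separators there are $2n+2$ transitions, so $K=2J\lceil Q_\delta\rceil$. This proves Theorem 2. □

The leading terms in (2) differ by a factor of two when $H$ is even. Lemma 3 also closes this gap.

**Corollary 5** (Leading constant)**.** *Uniformly over even $H\ge2$, output norms, and $0<\delta\le1/8$,*

$$\mathcal C(H,\delta)=\frac{H}{2\delta}\big(D+O(1)\big).$$

Appendix C gives the proof, which is not needed for Theorem 2.

## 4 Related Work

**The original capacity proof.** The only earlier proof of (1) that we know is in Anonymous (2026, Section 4 and Appendices A and B). Its plan for the upper bound is kept here: cap the amplitudes, discard two transitions per head, and charge the rest to a potential. Also due to that paper are the alternating amplitudes, the use of steep reflected exponentials, the division of heads into pairs, and the projection matrices. Its Appendix G observes that overlapping gain boxes cannot carry opposite labels, and Lemma 3 extends this to boxes that nearly overlap. The simplifications are as follows.

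| Step | Anonymous (2026) | This proof |
|---|---|---|
| Amplitude cap | Norming functional and support function | Triangle inequality |
| Cost of a transition | Convex separation, a logarithmic mean inequality, and removal of transition-dependent weights | Attenuation and the triangle inequality |
| Potential | A family, optimized afterwards | One fixed function |
| Interpolation | Simultaneous limit over $n$ scales | One induction step |
| Combining pairs | Sentinel tokens, suppression of foreign tokens, and small weights on unused atoms | Translation, with context length independent of $H$ |

Corollary 4 of that paper finds the leading constant for two scalar heads, with additive error $O(1)$. Corollary 5 above has a larger error term but covers every even head count and every norm.

**Counting relative changes.** Charging relative changes to a logarithmic range is standard in streaming algorithms. Examples include the variability of Felber & Ostrovsky (2015) and the flip number of Ben-Eliezer et al. (2020). The logarithmic part of (4) applies the same principle.

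**Head count and oscillation.** Rajaraman et al. (2026) determine how many heads one layer needs for parity, and Yu et al. (2026) relate head count to approximation cost. Telgarsky (2016) uses oscillation along a line to separate network depths. None of these results is used here.

## 5 Conclusion

A robust transition costs more than $\kappa$ in total movement of $\Phi$. Away from its peak, a head supplies at most $2(1+D)$ of that movement. Translates of one pair of heads attain the resulting order. For odd $H\ge3$, our bounds place the coefficient of $D/\delta$ between $(H-1)/2$ and $H/2$ without determining it.

### AI USE STATEMENT

An AI system produced this text and its proofs. They have not been formally verified.

## A Projection Matrices

Expanding the hyperbolic cosines writes the denominator assigned to head $h$ as

$$P_h(z)=\sum_{l=0}^{2n}e^{p_{hl}z+q_{hl}},\qquad p_{h0}=0.$$

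Use tokens $0,\dots,2n$, where token $0$ is the source and token $2n$ is the final query. Embed token $l$ as the basis vector $e_l$. Using two further coordinates, add the payload $ve_{\rm val}$ to the source and add $ze_{\rm path}$ to the query. In any head dimension $m\ge2$, with basis $f_1,\dots,f_m$, set

$$W_h^Qe_{\rm path}=f_1,\quad W_h^Qe_{2n}=f_2,\quad W_h^Ke_l=\sqrt m\,(p_{hl}f_1+q_{hl}f_2),\quad W_h^Ve_{\rm val}=f_1,$$

and let all other columns be zero. The causal mask lets the final query see every token, including itself. Its scaled scores are $p_{hl}z+q_{hl}$, independently of $v$, so $w_h=e^{q_{h0}}/P_h$. Reading out $f_1$ with coefficient $B_h=\pm e^{-q_{h0}}$ gives $w_hB_h=\pm1/P_h$. The context has $2n+1=2\lceil Q_\delta\rceil-1$ tokens.

## B Comparison of Constants

**Recovering (1).** For every $r>0$,

$$(1+r)\log\Big(1+\frac1{\delta r}\Big)=(1+r)\log\Big(1+\frac1r\Big)+(1+r)\log\Big(1+\frac{\delta^{-1}-1}{1+r}\Big)\ge1+D.$$

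The first summand is at least $1$ because $\log(1+1/r)\ge1/(1+r)$. The second is at least $D$ by Bernoulli's inequality. Thus (2) implies (1).

**The order of growth.** We have $\kappa\le2\delta/(1-\delta)$, and binary entropy is at most $\log2$. Therefore

$$Q_\delta\ge\frac{D+\delta\log\delta+(1-\delta)\log(1-\delta)}{2\delta}\ge\frac{D-\log2}{2\delta}.\tag{6}$$

Since $D\ge3\log2$ and $2\lfloor H/2\rfloor\ge2H/3$, (2) gives $\frac29HD/\delta\le\mathcal C(H,\delta)\le2HD/\delta$.

## C Proof of the Leading Constant

The lower bound in Corollary 5 follows from (2) and (6).

For the upper bound, consider the interior active witnesses whose two transitions are both retained in (4). There are at least $K/2-1-2H$ of them, since each discarded transition has one active endpoint. Let $a$ be the amplitude vector at such a witness, and let $b,b'$ be the vectors at its neighbors. None of the three witnesses is a peak, so each $a_h$ lies between $b_h$ and $b_h'$. Put

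$$L=\sum_h|\Phi(a_h)-\Phi(b_h)|,\qquad L'=\sum_h|\Phi(a_h)-\Phi(b_h')|,$$

$$\Lambda=L+L',\qquad c=\frac{L'b+Lb'}{\Lambda}.$$

For each fixed gain vector, the response norm is convex in the amplitudes. Hence $c$ is inactive.

Fix $h$, and let $\mu$ be the minimum of $\Phi'(x)=e^{-\log^+x}$ between $b_h$ and $b_h'$. Its maximum there is at most $e^\Lambda\mu$. The differences $b_h-a_h$ and $b_h'-a_h$ have nonpositive product, and their magnitudes are at most $L/\mu$ and $L'/\mu$. Therefore

$$|c_h-a_h|\le\frac{LL'}{\Lambda\mu}\le\frac{\Lambda}{4\mu},\qquad |\Phi(c_h)-\Phi(a_h)|\le\frac{e^\Lambda\Lambda}{4}.$$

This gives $s(a,c)\le e^\Lambda\Lambda/4$. Also $d(a,c)\le d(b,b')$, since $a_h$ and $c_h$ both lie between $b_h$ and $b_h'$. It follows that

$$4\kappa<e^{4\kappa}\Lambda+4d(b,b'),$$

by (3) if $\Lambda\le4\kappa$, and trivially otherwise.

Sum over the chosen witnesses, which share no transitions. The values $\Lambda$ total at most $2H(1+D)$ by (4). The values $d(b,b')$ total at most $2H$, because each $\min(a_h,1)$ is unimodal with values in $[0,1]$. Hence

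$$K\le4H+2+\frac H\kappa\big(e^{4\kappa}(1+D)+4\big)\le\frac H{2\delta}\big(D+O(1)\big),$$

where the last step uses $\kappa\ge2\delta$, $e^{4\kappa}=1+O(\delta)$, and $\delta D\le1$. □
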